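# A Worst-Case Square Law for Weight Subspaces Shared by Independent Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that independently trained copies of a layer can be forced apart in weight space even when they learn the same task from the same initialization. We consider layers of $n$ interchangeable neurons with weights in the unit ball of $\mathbb R^r$, trained on data whose law depends continuously on a teacher layer. Each trained weight matrix has rank at most $r$. Suppose $r\ge C\log n$, and take any training procedure that recovers every teacher, up to neuron order, within a small constant error. We prove that on some task, every subspace of dimension $c\min\{n,\,r^2,\,r\sqrt{n/\log n}\}$ along the neuron axis misses almost all of the weight energy of independent runs. Conversely, if teachers can be learned to arbitrary accuracy, a rule for ordering neurons achieves dimension $O(\min\{n,r^2\})$ on every task. The two bounds match up to constants outside a logarithmic window around $n=r^2$. For $n\ge e^{Cr}$, dimension $r$ suffices. We also show that $R$ shared random seeds, for $R\le cr$, replace $r^2$ by $r^2/R$ in both bounds.

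## 1 Introduction

Kaushik et al. (2025) report that networks of one architecture concentrate, layer by layer, in a low-dimensional joint subspace. They postulate an ideal subspace that better algorithms and better data would approach more closely. Two of their conditional results support this picture. For linearized models, the covariance of the weights is equivalent to that of the predictors. Under spectral-selection, eigengap and stability assumptions, two runs on a common distribution select nearby subspaces in every layer.

We ask how far such guarantees can be extended if the training algorithm may be designed for the purpose. All models learn one task and may start from one checkpoint. They may use any finite amount of data and computation, and each may reorder its own neurons afterwards. The shared subspace may depend on the task. Even then, in the worst case, layers of rank $r$ need a shared subspace of dimension of order $r^2$ once $r^2\ln n\le n\le e^{cr}$. Narrower layers, with $n\le r^2/\ln n$, need a constant fraction of the whole space.

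Some obstruction is to be expected, because points in dimension at least two cannot be ordered continuously (Zhang et al., 2020; Dym et al., 2024). Topological arguments also limit how often a learner repeats its output (Chase et al., 2023). Those results concern exact agreement, which fails as soon as two neurons trade places. A spectral statistic barely notices such an exchange, and even very different orderings can span the same subspace. We need a task on which almost all neurons change places between runs, and on which no choice of orderings preserves the span. Appendix B.1 discusses earlier work further.

Section 2 defines the quantity we study. Section 3 gives the lower bound, Section 4 gives the constructions, and Appendix A contains the proofs. Our contributions are: (1) a lower bound on the shared dimension for every accurate training procedure, at every sample size; (2) an ordering rule that attains this bound outside a narrow range of widths; and (3) bounds on the effect of shared randomness and of exponential width.

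## 2 Shared Subspaces of Independent Runs

**Setup.** A layer is a matrix $W\in\mathbb R^{n\times r}$ with $n\ge2$. Its rows $w_1,\dots,w_n$ are its *neurons*, and row positions are *slots*. Let $\mathcal W$ be the set of layers whose rows have length at most one. Matrix norms $\|\cdot\|$ are Frobenius norms, projectors are orthogonal, and $S_n$ is the group of permutation matrices. Put
$$d(W,W')=\min_{\Pi\in S_n}\|W-\Pi W'\|.$$

**Definition 2.1 (Task family).** A task family assigns a distribution $\mathcal D_W$ of examples to each *teacher* $W\in\mathcal W$. We require that $\mathcal D_{\Pi W}=\mathcal D_W$ for all $\Pi\in S_n$, and that $W\mapsto\mathcal D_W$ is continuous in total variation.

**Definition 2.2 (Training procedure).** A procedure with $R$ seeds specifies a sample size $N$ and, for each $\xi\in[R]$, a randomized map from $N$ examples to a matrix $\hat W\in\mathbb R^{n\times r}$. It is *$\eta$-accurate* if, on i.i.d. examples from $\mathcal D_W$,
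$$\mathbb E\,d(\hat W,W)^2\le\eta n\qquad\text{for all }W\in\mathcal W,\ \xi\in[R].$$
A family is *learnable* if $\eta$-accurate procedures exist for every $\eta>0$.

The runs in a collection share the task and the seed. Their samples and remaining randomness are independent. The case $R=1$ already allows a common pretrained checkpoint, and alignment of each trained model to that checkpoint.

**Analysis methodology.** The shared higher-order SVD of Kaushik et al. stacks the models and keeps the leading singular vectors of each mode. We study the neuron mode in the limit of many runs. For a task $W$ and a seed $\xi$, the energy missed by the best $K$ directions is
$$\operatorname{res}_K(W,\xi)=\frac1n\min_{\operatorname{rank}P\le K}\mathbb E\,\|(I-P)\hat W\|^2 .$$
Subtracting a mean first saves at most $r$ directions (Corollary 3.6).

**Definition 2.3 (Optimal shared dimension).** For a learnable family and $\tau\in(0,1)$, let $K^\star_\tau$ be the least $K$ with the following property. For every $\eta>0$, some $\eta$-accurate procedure with $R$ seeds has $\frac1R\sum_\xi\operatorname{res}_K(W,\xi)\le\tau$ for all $W\in\mathcal W$.

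If runs could always be made to agree, we would have $K^\star_\tau\le r$.

## 3 Worst-Case Analysis of the Shared Dimension

The lower bound rests on three lemmas. Throughout, $G$ is an $n\times r$ matrix with independent $N(0,1/r)$ entries.

The first lemma says that, for a Gaussian layer, sufficiently different orderings cannot share a subspace, even if they are chosen after seeing the layer. Call a distribution $\nu$ on $S_n$ *$s$-spread* if $\|\mathbb E_\nu\Pi\|^2\le3n/s$. Equivalently, two independent draws put the same neuron in a uniformly random slot with probability at most $3/s$. For integers $K\ge1$ and $1\le s\le n$, define
$$\varphi(W)=\sup\Big\{\big(\mathbb E_\nu\|P\Pi W\|^2\big)^{1/2}:\ \nu\text{ is $s$-spread},\ \operatorname{rank}P\le K\Big\}.$$
This is a seminorm, and $\varphi(W)\le\|W\|$.

**Lemma 3.1 (Rigidity of Gaussian layers).** For every $\theta\in(0,1)$ there is $c_1>0$ such that, if
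$$K\le c_1\min\{n,sr\}\qquad\text{and}\qquad(1+Ks/n)\ln n\le c_1r,$$
then $\Pr[\varphi(G)\le\theta\sqrt n]\ge1/2$.

The second lemma will force the ordering to be spread. Let $s=2^H\le n$. Arrange the $n$ neurons as the leaves of a forest with $\lfloor n/s\rfloor$ complete binary trees of $s$ leaves each, and fewer than $s$ further trees of one vertex each. Let $\Gamma$ be the group of automorphisms that map each rooted tree to itself. We identify $\gamma\in\Gamma$ with the permutation matrix $e_i\mapsto e_{\gamma i}$.

For $\ell\ge1$, let $X$ be the space of assignments $u$ of a unit vector $u_v\in\mathbb R^{\ell+1}$ to each non-root vertex $v$, such that siblings receive opposite vectors. The group acts on $X$ by $(\gamma u)_{\gamma v}=u_v$.

**Lemma 3.2 (Borsuk–Ulam for forests, after Gromov, 2003).** Let $F_1,\dots,F_n:X\to\mathbb R^\ell$ be continuous, with $F_{\gamma i}(\gamma u)=F_i(u)$ for all $\gamma,i,u$. Then there is $u\in X$ such that $F_i(u)=F_j(u)$ whenever $i$ and $j$ lie in the same tree.

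This lemma gives no control over which $u$ it returns. We therefore need a family of teachers, indexed by $X$, in which every member resembles a typical Gaussian layer.

**Lemma 3.3 (An equivariant family of typical layers).** Let $0<\theta\le1/10$. Let $\mathcal G$ be a closed set of matrices of norm at most $\frac32\sqrt n$, with
$$\Pr[G\notin\mathcal G]<(\theta/12)^{n(\ell+1)}.$$
Then there is a continuous map $Z:X\to\mathbb R^{n\times r}$ with $Z(\gamma u)=\gamma Z(u)$, all of whose values lie within $2\theta\sqrt n$ of $\mathcal G$.

**Theorem 3.4 (Lower bound for every accurate procedure).** For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Suppose that
$$\ln n\le cr,\qquad R\le cr,\qquad 1\le K\le c\min\Big\{n,\ \frac{r^2}{R},\ r\sqrt{\frac n{\ln n}}\Big\}.\tag{1}$$
For every task family and every $c$-accurate procedure with $R$ seeds, there is a teacher $W^\star\in\mathcal W$ on which, for every seed and every projector $P$ of rank at most $K$,
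$$\mathbb E\|\hat W\|^2\ge(1-\varepsilon)n\qquad\text{and}\qquad\mathbb E\|P\hat W\|^2\le\varepsilon n .$$

The teacher depends on the procedure, including its sample size. The constant $c$ depends only on $\varepsilon$.

**From predictors to weights.** Accuracy in parameters can be derived from accuracy in prediction. Consider the two-layer ReLU block with tied weights
$$f_W(x)=W^\top(Wx-\mathbf 1)_+=\sum_{i=1}^n w_i\,(\langle w_i,x\rangle-1)_+ .$$
In the *ReLU family*, an example is $(x,f_W(x)+z)$, where $x$ and $z$ are independent $N(0,I_r)$ vectors.

**Proposition 3.5.** The ReLU family is a learnable task family. For every $\eta>0$ there is $\beta_0=\beta_0(n,r,\eta)>0$ such that any procedure with excess risk $\mathbb E\|f_{\hat W}-f_W\|_{L^2}^2\le\beta_0$, on all teachers and seeds, is $\eta$-accurate.

**Corollary 3.6 (Predictors agree while weight subspaces do not).** Assume (1) with $K\ge r$, and let $\beta\le\beta_0(n,r,c)$. Take any procedure with excess risk at most $\beta$ on all teachers and seeds of the ReLU family. On some task, the following hold for every seed.

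1. The learned predictors have total variance at most $\beta$ in $L^2$.
2. For every fixed matrix $M_0$ and every projector $P$ of rank at most $K-r$, we have $\mathbb E\|(I-P)(\hat W-M_0)\|^2\ge(1-2\varepsilon)n$.
3. If $A$ and $B$ are independent runs and $P_A$ projects onto the column space of $\hat W_A$, then $\mathbb E\|P_A\hat W_B\|^2\le\varepsilon n$.

In the linearized regime of Kaushik et al., a vanishing predictor covariance forces a vanishing weight covariance. Parts 1 and 2 show that no accurate procedure has this property uniformly over the tasks of this block. The column space in part 3 is the input-side weight subspace of the second layer $\hat W^\top$. Hence the conclusion of their layer-wise agreement theorem also cannot hold uniformly over these tasks.

**Why does the square appear?** Each neuron has $r$ degrees of freedom. An adversary can spend a small fraction of them to make its slot uncertain among about $r$ possibilities, while the rest keep the layer close to Gaussian. The runs then display about $r$ substantially different orderings, and each ordering contributes $r$ new directions.

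## 4 Results across Widths and Shared Seeds

The same count of degrees of freedom suggests an algorithm: a layer cannot have many ties under much more than $r$ generic scores.

**Lemma 4.1 (Generic scores have few ties).** For every $L$, almost every tuple of polynomials $h_1,\dots,h_L$ of degree at most $n$ on $\mathbb R^r$ satisfies
$$\sum_{j=1}^L\big(|S|-|h_j(S)|\big)\le r|S|\qquad\text{for all }S\subset\mathbb R^r\text{ with }|S|\le n .$$

Let $B_j(W,\rho)$ be the set of $W'\in\mathcal W$ with $d(W',W)\le\rho$ whose rows are in nondecreasing order of $h_j$. Its diameter $\omega_j(W,\rho)$ measures how unstable it is to sort by $h_j$ near $W$.

> **Algorithm 1: Sorting by the most stable score**
>
> **Require:** $L=kR$ scores as in Lemma 4.1, split into groups $\mathcal J_1,\dots,\mathcal J_R$ of size $k$; a radius $\rho$; the seed $\xi$.
>
> 1. Train a layer and project its rows onto the unit ball, obtaining $\tilde W$.
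> 2. Choose $j\in\mathcal J_\xi$ minimizing $\omega_j(\tilde W,\rho)$.
> 3. Return $\tilde W$ with its rows sorted by $h_j$.

**Theorem 4.2 (Upper bound).** For every learnable family, all integers $K\ge r$ and $R\ge1$, and every $\eta>0$, there is an $\eta$-accurate instance of Algorithm 1 with
$$\frac1R\sum_{\xi=1}^R\operatorname{res}_K(W,\xi)\le\frac{20\,r^2}{KR}\qquad\text{for all }W\in\mathcal W .$$

**Corollary 4.3 (The square law).** For every $\tau\in(0,1)$ there are $c,C>0$ such that, for every learnable family with $\ln n\le cr$ and every $R\le cr$,
$$c\min\Big\{n,\ \frac{r^2}R,\ r\sqrt{\frac n{\ln n}}\Big\}\ \le\ K^\star_\tau\ \le\ C\min\Big\{n,\ \frac{r^2}R\Big\}.$$

The condition $\ln n\le cr$ is necessary, up to the value of the constant.

**Proposition 4.4 (Exponentially wide layers).** Let $\delta\in(0,1)$ and $n\ge4\delta^{-2}(3/\delta)^r$. There is a map $\Psi:\mathcal W\to\mathcal W$ such that, for every learnable family and every $\eta>0$, some $\eta$-accurate procedure with one seed has $\mathbb E\|\hat W-\Psi(W)\|^2\le3\delta^2n$ for all $W$. In particular, $\operatorname{res}_r\le3\delta^2$.

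The table summarizes the case of one seed. Constants depend on $\tau$, and the first three rows assume $r\ge C\ln n$.

| Width | Optimal shared dimension $K^\star_\tau$ |
|---|---|
| $n\le r^2/\ln n$ | $\Theta(n)$ |
| $r^2/\ln n<n<r^2\ln n$ | $\min\{n,r^2\}$, up to a factor $O(\sqrt{\ln n})$ |
| $n\ge r^2\ln n$ | $\Theta(r^2)$ |
| $n\ge e^{Cr}$ | at most $r$ |

## 5 Discussion

For layers with interchangeable neurons, better optimization and more data cannot guarantee on every task that independent runs occupy a subspace as small as that of one run. The lower bound already holds for a single task, so it also applies to any subspace meant to serve all tasks in the family.

This does not contradict the measurements of Kaushik et al. It constrains how they can be explained. In our setting, a guarantee below the threshold must use something beyond accurate training from a fixed checkpoint. It could restrict the tasks, for example to those near the checkpoint. It could also use more shared randomness, drawn independently of the task, or align the trained models to one another.

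## Appendix A: Theoretical Analysis

We use Gaussian concentration (Ledoux, 2001) in the following form. If $F$ is $\lambda$-Lipschitz in the Frobenius norm and $m_F$ is the mean or a median of $F(G)$, then for $x>0$,
$$\Pr[F(G)>m_F+x]\le\exp\big(-rx^2/(2\lambda^2)\big).\tag{2}$$

### A.1 The three lemmas

**Proof of Lemma 3.1.** Fix a large integer $m$, depending only on $\theta$, and put $b=mK$. We take $c_1\le1/m$, so $b\le n$. Let $\|Y\|_{(K)}$ be the Euclidean norm of the $K$ largest singular values of $Y$. It is a norm, and it equals the largest Frobenius norm obtainable by multiplying $Y$, on either side, by a projector of rank at most $K$.

For an array $A\in\{0,\dots,n\}^{b\times s}$, let $Y_A(W)$ be the $b\times sr$ matrix whose block $(a,t)$ is the row $w_{A_{at}}$, with $w_0=0$.

*(i) Sampling runs and slots.* Fix $W$, an $s$-spread $\nu$, and $P$ of rank at most $K$. Draw $\Pi_1,\dots,\Pi_s$ independently from $\nu$, and form $M=[\Pi_1W,\dots,\Pi_sW]$. Then
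$$\mathbb E\|M\|_{(K)}^2\ge\mathbb E\|PM\|^2=s\,\mathbb E_\nu\|P\Pi W\|^2 .$$
Independently draw a uniform sequence of $b$ distinct slots. Let $A_{at}$ be the neuron that $\Pi_t$ places in the $a$-th of them, so that $Y_A(W)$ consists of $b$ random rows of $M$. Testing $Y_A(W)$ against the optimal right projector of $M$ gives
$$\frac1n\,\mathbb E_\nu\|P\Pi W\|^2\le\frac1{bs}\,\mathbb E\|Y_A(W)\|_{(K)}^2.\tag{3}$$

*(ii) Erasing repeated entries.* Fix a cell of $A$. Because $\nu$ is spread, the expected number of occurrences of its entry in its own row is at most $1+3(s-1)/s\le4$. A cell in another row has the same entry with probability at most $1/(n-1)$. The expected number of occurrences in other rows is therefore at most $(b-1)s/(n-1)\le bs/n$.

Put $\mu=m(4+bs/n)$. Replace a cell by $0$ if its entry occurs more than $4m$ times in its row or more than $\mu$ times in $A$. By Markov's inequality, each cell is erased with probability at most $2/m$. The resulting array $J$ is *admissible*: each nonzero symbol occurs at most once per column, at most $4m$ times per row, and at most $\mu$ times in all.

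If all rows of $W$ have length at most $2$, then $\mathbb E\|Y_A(W)-Y_J(W)\|^2\le8bs/m$. For such $W$, (3) and the triangle inequality give
$$\frac{\varphi(W)}{\sqrt n}\le\sqrt{\frac8m}+\max_{J\text{ admissible}}\frac{\|Y_J(W)\|_{(K)}}{\sqrt{bs}}.\tag{4}$$

*(iii) One admissible array.* Fix an admissible $J$, put $Y=Y_J(G)$, and let $g_i$ be the rows of $G$. Since $\mathbb E\|g_i\|^4\le3$, each diagonal entry of $YY^\top$ has second moment at most $3s^2$.

An off-diagonal entry is $\sum_t\langle g_{J_{at}},g_{J_{a't}}\rangle$, and each nonzero term involves two distinct rows of $G$. The product of two such terms has mean $1/r$ if they involve the same unordered pair, and mean zero otherwise. A given pair occurs in at most $8m$ terms. So this entry has second moment at most $8ms/r$. Since $\|Y\|_{(K)}^4\le K\|YY^\top\|^2$,
$$\frac{\mathbb E\|Y\|_{(K)}}{\sqrt{bs}}\le\Big(\frac{3K}b+\frac{8mK}{sr}\Big)^{1/4}\le\Big(\frac3m+8mc_1\Big)^{1/4}.$$

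*(iv) Union bound.* The map $W\mapsto\|Y_J(W)\|_{(K)}$ is $\sqrt\mu$-Lipschitz, and there are at most $(n+1)^{bs}\le n^{2bs}$ arrays. Apply (2) with $x^2=8\mu bs\ln n/r$. With probability at least $1-n^{-2bs}\ge3/4$, no admissible array has $\|Y_J(G)\|_{(K)}$ more than $x$ above its mean. Since $\mu\le4m^2(1+Ks/n)$, we have $x^2/(bs)\le32m^2c_1$.

Also by (2), all rows of $G$ have length at most $2$ with probability at least $1-ne^{-r/2}$. This is at least $3/4$ when $c_1\le1/6$. By (4), with probability at least $1/2$,
$$\frac{\varphi(G)}{\sqrt n}\le\sqrt{\frac8m}+\Big(\frac3m+8mc_1\Big)^{1/4}+\sqrt{32m^2c_1}.$$
Choosing $m$ large and then $c_1$ small makes the right side at most $\theta$. ∎

**Proof of Lemma 3.2.** The case $s=1$ is trivial. Otherwise let $p$ be the number of sibling pairs, so that $X\cong(S^\ell)^p$ and $|\Gamma|=2^p$. The action is free. Indeed, a nontrivial $\gamma$ sends a moved vertex $v$ of least depth to its sibling, and then $(\gamma u)_{\gamma v}=u_v=-u_{\gamma v}$.

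Let $E$ be the vector space of assignments $z_v\in\mathbb R^\ell$ that are opposite on siblings, with the analogous action. Equivariant maps $X\to E$ are the sections of a vector bundle of rank $\ell p$ over the closed manifold $X/\Gamma$, which has dimension $\ell p$.

One such map deletes the last coordinate of every $u_v$. It vanishes exactly when each $u_v=\pm e_{\ell+1}$. These $2^p$ zeros are nondegenerate and form a single orbit, so the bundle has a transverse section with exactly one zero. The parity of the number of zeros of a transverse section is an invariant of the bundle, namely its top Stiefel–Whitney number. Hence every continuous section has a zero.

Now let $z_v(u)$ be the sum of $F_i(u)$ over the leaves below $v$, minus the corresponding sum for the sibling of $v$. This map is equivariant, so it vanishes at some $u$. By induction on height, $F_i(u)$ is then constant on the leaves of every subtree. ∎

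**Proof of Lemma 3.3.** *(i) The family.* Let $v_1=i,v_2,\dots,v_H$ be the non-root vertices on the path up from a leaf $i$. We say that $v_t$ has level $t$. Define the unit vector
$$a_i(u)=\bigotimes_{t=1}^H\frac{(1,u_{v_t})}{\sqrt2}.$$
For a one-vertex tree, use the empty product $1$. Place the vectors of different trees in orthogonal summands of one Euclidean space.

The paths of two distinct leaves of one tree pass through a pair of siblings, and $\langle(1,y),(1,-y)\rangle=0$ for unit $y$. Hence $a_1(u),\dots,a_n(u)$ are orthonormal for every $u\in X$.

Let $\Xi$ be a linear map from this space to $\mathbb R^r$ with independent $N(0,1/r)$ entries, and let $Z(u)$ have rows $\Xi a_i(u)$. For each fixed $u$, the matrix $Z(u)$ has the law of $G$. The identity $a_{\gamma i}(\gamma u)=a_i(u)$ gives equivariance.

*(ii) A net.* Level $t$ has at most $n2^{-t}$ sibling pairs. For each, take a $\theta2^{-t}$-net of $S^\ell$ of size at most $(3\cdot2^t/\theta)^{\ell+1}$. The product net $\mathcal N\subset X$ satisfies
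$$\ln|\mathcal N|\le n(\ell+1)\sum_{t\ge1}2^{-t}\big(\ln(3/\theta)+t\ln2\big)=n(\ell+1)\ln(12/\theta).$$
By a union bound, we can fix $\Xi$ so that $Z(\mathcal N)\subset\mathcal G$.

*(iii) Points off the net.* Extend $Z$ by the same formula to assignments with $\|u_v\|\le1$, still opposite on siblings. When the other levels are fixed, $Z$ is affine in the variables of any one level. By convexity, the maximum $\Lambda$ of $\|Z\|$ on this larger domain is attained on $X$.

Suppose $u,u'\in X$ differ only at level $t$, by at most $\zeta$ at each vertex. Let $u^\pm$ equal $\pm(u-u')/\zeta$ at that level and agree with $u$ elsewhere. Then
$$Z(u)-Z(u')=\tfrac\zeta2\big(Z(u^+)-Z(u^-)\big),$$
which has norm at most $\zeta\Lambda$. Moving to the net one level at a time shows that every $Z(u)$ lies within $\sum_t\theta2^{-t}\Lambda\le\theta\Lambda$ of $\mathcal G$. In particular $\Lambda\le\frac32\sqrt n+\theta\Lambda$, so $\Lambda\le2\sqrt n$. ∎

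### A.2 The lower bound

**Proof of Theorem 3.4.** *(i) Parameters.* Put $\theta=\varepsilon/12$ and take $c_1$ from Lemma 3.1. We choose $c\le\min\{\theta^2,c_1\}$ sufficiently small in terms of $\theta$ and $c_1$. Let $s$ be the least element of $\{1,2,4,\dots\}$ with $s\ge K/(c_1r)$, and put $\ell=2sR$. Either $s=1$ or $s\le2K/(c_1r)$. Thus (1) gives $r\ge1/c$ and $s^2\le n$, as well as
$$(1+Ks/n)\ln n\le(2c+2c^2/c_1)\,r\le c_1r,\qquad \ell+1\le3sR\le(3c+6c/c_1)\,r.\tag{5}$$
In particular, Lemma 3.1 applies.

*(ii) Teachers.* Let $\mathcal S\subset\mathcal W$ be the set of matrices with unit rows, and put
$$\mathcal G=\{W:\ \varphi(W)\le2\theta\sqrt n,\ \operatorname{dist}(W,\mathcal S)\le2\theta\sqrt n\}.$$
Both $\varphi$ and $\operatorname{dist}(\cdot,\mathcal S)$ are $1$-Lipschitz. By Lemma 3.1, $\varphi(G)$ has a median at most $\theta\sqrt n$. Since $\mathbb E(\|g_i\|-1)^2\le\mathbb E(\|g_i\|^2-1)^2=2/r$, the mean of $\operatorname{dist}(G,\mathcal S)$ is at most $\sqrt{2n/r}\le\theta\sqrt n$. By (2) and (5),
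$$\Pr[G\notin\mathcal G]\le2e^{-\theta^2nr/2}<(\theta/12)^{n(\ell+1)}.$$

Let $Z$ be the map of Lemma 3.3. Both $\varphi(Z(u))$ and $\operatorname{dist}(Z(u),\mathcal S)$ are at most $4\theta\sqrt n$. Let $T(u)$ be the nearest point to $Z(u)$ in the convex set $\mathcal W$. This projection moves $Z(u)$ by at most $4\theta\sqrt n$ and does not increase its distance to $\mathcal S$. The map $T$ is continuous and equivariant, and for all $u\in X$,
$$\varphi(T(u))\le8\theta\sqrt n,\qquad\|T(u)\|\ge(1-4\theta)\sqrt n.\tag{6}$$

*(iii) Matching a run to its teacher.* Given a teacher $W$ and an output $\hat W$, draw $\Pi\in S_n$ with probability proportional to
$$\big(d(\hat W,W)^2+\theta^2n-\|\hat W-\Pi W\|^2\big)_+ .$$
These weights sum to at least $\theta^2n$, so the probabilities are continuous in $W$. By accuracy,
$$\mathbb E\|\hat W-\Pi W\|^2\le2\theta^2n.\tag{7}$$

Let $D_\xi(W)=\mathbb E\,\Pi$ for a run with seed $\xi$ on the task $\mathcal D_W$. This matrix is doubly stochastic, and its $i$-th column is the law of the slot of neuron $i$.

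The law of $\hat W$ is continuous in total variation as a function of $W$, because the sample size is finite. Together with dominated convergence, this shows that $D_\xi$ is continuous. Replacing $W$ by $\gamma W$ leaves the law of $\hat W$ unchanged and replaces $\Pi$ by $\Pi\gamma^{-1}$. Hence $D_\xi(\gamma W)e_{\gamma i}=D_\xi(W)e_i$.

*(iv) Forcing a spread ordering.* For a probability vector $q\in\mathbb R^n$, let $q^\sharp$ have entries $(q_a-1/s)_+$. It has fewer than $s$ nonzero entries. Let $V$ be the Vandermonde matrix $(a^j)_{0\le j<2s,\ 1\le a\le n}$. Any set of at most $2s$ of its columns is independent, so $Vq^\sharp$ determines $q^\sharp$. Apply Lemma 3.2 to
$$F_i(u)=\Big(V\big(D_\xi(T(u))e_i\big)^\sharp\Big)_{\xi\in[R]}\in\mathbb R^{\ell},$$
and let $W^\star=T(u)$ for the resulting $u$.

Fix a seed and write $D=D_\xi(W^\star)$. In a tree with $s$ leaves, the number $(D_{ai}-1/s)_+$ is the same for all leaves $i$. Row $a$ of $D$ sums to one, so this number is at most $1/s$. Therefore $D_{ai}\le2/s$, and column $i$ has squared length at most $2/s$. Fewer than $s$ columns lie outside these trees, so
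$$\|D\|^2\le2n/s+s\le3n/s .$$
Thus the law of $\Pi$ on this task is $s$-spread, for every seed.

*(v) Conclusion.* By (6) and (7), every projector $P$ of rank at most $K$ satisfies
$$\big(\mathbb E\|P\hat W\|^2\big)^{1/2}\le\varphi(W^\star)+2\theta\sqrt n\le10\theta\sqrt n .$$
Similarly, $(\mathbb E\|\hat W\|^2)^{1/2}\ge(1-6\theta)\sqrt n$. Squaring, with $\theta=\varepsilon/12$, gives both claims. ∎

### A.3 The ReLU block

**Proof of Proposition 3.5.** The map $W\mapsto f_W\in L^2$ is continuous and invariant under row permutations. The Kullback–Leibler divergence between $\mathcal D_W$ and $\mathcal D_{W'}$ is $\frac12\|f_W-f_{W'}\|_{L^2}^2$. By Pinsker's inequality, we have a task family.

The continuous function $f_W$ determines $W$ up to row order. Indeed, distinct nonzero rows $w$ give distinct hyperplanes $\{x:\langle w,x\rangle=1\}$, and $f_W$ is locally affine off their union. At a generic point of such a hyperplane, the Jacobian jumps by $ww^\top$ times the multiplicity of $w$. This identifies the nonzero rows with their multiplicities, and the remaining rows are zero.

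Next, $t(t-1)_+\ge(t_+^2-1)/2$ for all real $t$. For every $W'\in\mathbb R^{n\times r}$ it follows that
$$\sqrt r\,\|f_{W'}\|_{L^2}\ge\mathbb E\langle x,f_{W'}(x)\rangle\ge\|W'\|^2/4-n/2 .$$
So $d(W',W)\le\|f_{W'}-f_W\|_{L^2}$ for all $W\in\mathcal W$ and all $W'$ outside some closed ball. The pairs with $W'$ in that ball and $d(W',W)^2\ge\eta n/2$ form a compact set, on which $\|f_{W'}-f_W\|_{L^2}$ is bounded away from zero. Hence, for some $C_0=C_0(n,r,\eta)$,
$$d(W',W)^2\le\eta n/2+C_0\|f_{W'}-f_W\|_{L^2}^2 .$$
Take $\beta_0=\eta n/(2C_0)$.

For learnability, choose finitely many teachers whose predictors approximate every $f_W$ within squared error $\beta_0/2$. Minimize the empirical squared loss over them. Each empirical loss has variance $O(1/N)$, uniformly in $W$. The expected excess risk is therefore at most $\beta_0$ for large $N$. ∎

**Proof of Corollary 3.6.** The procedure is $c$-accurate by Proposition 3.5, so take the teacher $W^\star$ of Theorem 3.4. Part 1 holds because variance is at most the mean squared distance to $f_{W^\star}$.

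For part 2, let $P'$ project onto the sum of the range of $P$ and the column space of $M_0$. It has rank at most $K$, and $\|(I-P)(\hat W-M_0)\|\ge\|(I-P')\hat W\|$.

For part 3, condition on run $A$ and use $\operatorname{rank}P_A\le r\le K$. ∎

### A.4 The upper bounds

**Proof of Lemma 4.1.** Let $\mathcal P$ be the vector space of $L$-tuples of polynomials of degree at most $n$. Fix $q\le n$ and $L$ partitions of $[q]$, the $j$-th having $q_j$ parts. Suppose that $e=\sum_j(q-q_j)>qr$.

Consider the tuples $(h,x_1,\dots,x_q)$ with $h\in\mathcal P$ and distinct points $x_i\in\mathbb R^r$, such that $i\mapsto h_j(x_i)$ is constant on each part of the $j$-th partition. They are defined by $e$ equations, each linear in $h$. Polynomials of degree at most $n$ interpolate arbitrary values at $q$ distinct points, so these linear forms are independent. The tuples therefore form a manifold of dimension $\dim\mathcal P+qr-e<\dim\mathcal P$, whose projection to $\mathcal P$ is a null set.

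There are finitely many choices of $q$ and of the partitions. Any $h$ violating the lemma lies in one of these null sets. ∎

**Proof of Theorem 4.2.** Put $k=\lfloor K/r\rfloor\ge K/(2r)$ and $L=kR$.

*(i) Exact ties.* Fix $W\in\mathcal W$. Group its rows by their value under $h_j$, and choose a most frequent vector in each group. Let $\Delta_j$ count the rows that differ from the chosen vector of their group. Two matrices in $B_j(W,0)$ give each group the same block of slots, so they differ in at most $2\Delta_j$ rows. Hence $\omega_j(W,0)^2\le8\Delta_j$.

Let $Q_t$ be the set of vectors that occur at least $t$ times as rows of $W$. Then $\sum_t|Q_t|=n$ and $\sum_t|h_j(Q_t)|=n-\Delta_j$. Applying Lemma 4.1 to each $Q_t$ gives $\sum_j\Delta_j\le rn$. Therefore $\sum_j\omega_j(W,0)^2\le8rn$.

*(ii) Near ties.* As $\rho\downarrow0$, the compact sets $B_j(W,\rho)$ decrease to $B_j(W,0)$, so their diameters converge. Choose $\rho_W>0$ with $\sum_j\omega_j(W,3\rho_W)^2\le9rn$. By the triangle inequality,
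$$B_j(W',\rho)\subset B_j\big(W,\rho+d(W,W')\big).\tag{8}$$
Cover $\mathcal W$ by finitely many of the open sets $\{W':d(W',W)<\rho_W\}$, and let $\rho$ be the smallest radius used. Then
$$\sum_{j=1}^L\omega_j(W,2\rho)^2\le9rn\qquad\text{for all }W\in\mathcal W.\tag{9}$$
The functions $\omega_j(\cdot,\rho)$ are upper semicontinuous, so Algorithm 1 is measurable when ties are broken by index.

*(iii) The subspace.* In step 1, use an $\eta'$-accurate procedure with $\eta'\le\eta$. Projecting and sorting rows do not increase $d(\cdot,W)$, so the result is $\eta$-accurate. By Markov's inequality, we can take $\eta'$ so small that $\Pr[d(\tilde W,W)>\rho]\le r/L$ for all $W$.

Fix $W$ and choose $W_j\in B_j(W,0)$ for each $j$. Let $P_\xi$ project onto the span of the columns of the matrices $W_j$ with $j\in\mathcal J_\xi$. Its rank is at most $kr\le K$.

Suppose that $d(\tilde W,W)\le\rho$ and the algorithm selects $j$. Both $\hat W$ and $W_j$ lie in $B_j(\tilde W,\rho)$. By the choice of $j$ and (8),
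$$\|(I-P_\xi)\hat W\|^2\le\omega_j(\tilde W,\rho)^2\le\frac1k\sum_{j'\in\mathcal J_\xi}\omega_{j'}(W,2\rho)^2 .$$
Otherwise the left side is at most $n$. Averaging over $\xi$ and using (9) bounds the residual by $9r/L+r/L\le20r^2/(KR)$. ∎

**Proof of Corollary 4.3.** Apply Theorem 3.4 with $\varepsilon=(1-\tau)/3$. For each $K$ allowed by (1), every sufficiently accurate procedure has a task with residual at least $1-2\varepsilon>\tau$ for all seeds. The value $K=0$ fails on any teacher with unit rows. This proves the lower bound.

For the upper bound, $K=n$ has residual zero. By Theorem 4.2, $K=\lceil20r^2/(\tau R)\rceil\ge r$ also suffices. ∎

**Proof of Proposition 4.4.** Choose points $z_1,\dots,z_M$ in the unit ball, with $M\le(3/\delta)^r$, whose open $\delta$-neighborhoods cover it. Let $\psi_j(w)$ be proportional to $(\delta-\|w-z_j\|)_+$, normalized so that $\sum_j\psi_j(w)=1$.

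Given $W$, cut $[0,n]$ into consecutive intervals of lengths $\sum_i\psi_j(w_i)$ for $j=1,\dots,M$. Consider the step function equal to $z_j$ on the $j$-th interval, and let row $a$ of $\Psi(W)$ be its average over $[a-1,a]$. The map $\Psi$ is continuous and invariant under row permutations.

Subdivide the $j$-th interval into pieces of lengths $\psi_j(w_i)$, one for each neuron $i$. Let $D_{ai}$ be the total length of the pieces of neuron $i$ inside $[a-1,a]$. Then $D$ is doubly stochastic. All but at most $M$ of the intervals $[a-1,a]$ lie within a single step, and for these $D_{ai}>0$ implies $\|\Psi(W)_a-w_i\|\le\delta$. Hence
$$\sum_{a,i}D_{ai}\|\Psi(W)_a-w_i\|^2\le\delta^2n+4M\le2\delta^2n .$$
By Birkhoff's theorem, $D$ is an average of permutation matrices. It follows that $d(\Psi(W),W)^2\le2\delta^2n$.

Train an $\eta'$-accurate layer $\tilde W\in\mathcal W$, and output the row permutation of $\tilde W$ nearest to $\Psi(\tilde W)$. Then
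$$\|\hat W-\Psi(W)\|\le\delta\sqrt{2n}+\|\Psi(\tilde W)-\Psi(W)\| .$$
Since $\Psi$ is bounded, invariant and uniformly continuous, the last term tends to zero in mean square as $\eta'\to0$, uniformly in $W$. A sufficiently small $\eta'\le\eta$ gives the claim. ∎

## Appendix B

### B.1 Related Work

The closest earlier work is that of Dym et al. (2024), which extends an observation of Zhang et al. (2020). They rule out continuous canonicalization of point clouds under permutations. They also bound from below the size of continuity-preserving weighted frames, and construct such frames for distinct points by sorting along roughly $nr$ directions. Algorithm 1 borrows their idea of sorting by several generic scores. Since it tolerates a small fraction of misplaced rows, it needs only $O(r)$ scores, independently of $n$, and it allows repeated rows. Their lower bounds count permutations, whereas Theorem 3.4 bounds the dimension of an approximate span.

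Applying a fixed-point or Borsuk–Ulam theorem to the output law of a learner is the method of the list-replicability literature (Chase et al., 2023, 2024; Dixon et al., 2023; Blondal et al., 2026). Replicability with shared randomness is due to Impagliazzo et al. (2022). Lemma 3.2 is the forest version of the topological step in Gromov's waist theorem (Gromov, 2003; Memarian, 2009), and we claim no novelty for it. The sampling step in Lemma 3.1 is in the spirit of Maurey's empirical method. Encoding sparse vectors by a Vandermonde matrix is classical, as is the general-position argument of Lemma 4.1.

Ainsworth et al. (2023) align trained networks to one another. Ferbach et al. (2024) analyze such alignment through optimal transport, where widths exponential in the dimension also appear. In our setting, each run must choose its ordering without seeing the others.

### B.2 Limitations and Future Work

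The lower bound is a worst-case statement. It does not say that hard teachers are common, or that one teacher stays hard as the sample size grows. It concerns the neuron mode of procedures that are accurate on all of $\mathcal W$. It does not cover architectures that break permutation symmetry, or students that use extra width or further symmetries to avoid recovering the teacher's neurons. Aligning the runs to one another after training removes the obstruction for a single task.

The upper bounds and Proposition 3.5 use compactness, so they give no explicit sample size or running time. Finally, for one seed our bounds differ by a factor of up to $O(\sqrt{\ln n})$ when $n$ is within a logarithmic factor of $r^2$. The loss comes from the union bound in Lemma 3.1, and we do not know how to remove it.
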